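# Pricing Homogeneous Trees for All Roots at Once

Claude

*Autonomous unpublished manuscript*

**Abstract**

Column generation for covering a graph with homogeneous trees asks for a connected subgraph that minimizes its deviation from a median demand minus given dual values. Borndörfer, Schwartz, and Surau solve one integer program for each possible root, having found a single program for all roots inferior. We study how many inequalities a single linear relaxation, independent of the dual values, needs to match the LP bound of the rooted programs. For the arc separator formulation, we construct unit weight instances with $n$ vertices, maximum degree 3, and pathwidth $O(\log n)$ that require $\Omega(n^3/\log^4 n)$ inequalities. A separate copy for each root takes $O(n^3)$ on these graphs, so only logarithmic factors can be saved. In contrast, for unit weights and without weight bounds, graphs of treewidth $\tau$ admit an exact linear program with $2^{O(\tau\log\tau)}n\log^2 n$ inequalities, and the worst case for stars is $\Theta(n\log n)$. With general weights and weight bounds, trees can require $\Omega(n^2/\log n)$ inequalities to match any rooted formulation that includes the articulation point cuts.

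## 1 Introduction

Many districting models measure the quality of a district relative to a center that is chosen along with the district. Fixing the center makes the objective linear and provides a root for the connectivity constraints. The price is that every candidate center needs its own model.

Borndörfer, Schwartz, and Surau [BSS] meet this choice in the Homogeneous Capacitated Tree Covering Problem (HCTCP), which arises in toll enforcement. Here the center of a subgraph is a vertex of weighted median demand. They give an integrated pricing program [BSS, (5)] and a family of rooted programs [BSS, (6)], and their experiments clearly favor the latter. This leaves open whether a better integrated model exists. The rooted programs share their graph and their dual values, so one may hope to obtain their common LP bound from a much smaller system.

The obvious integrated model is the disjunction of Balas [Bal98], which keeps a copy of each rooted relaxation. The arc separator relaxation has a flow description of size $O(nm)$ on a graph with $n$ vertices and $m$ edges [Won84], so the disjunction has size $O(n^2m)$. On graphs of bounded treewidth, the connected vertex sets have an exact formulation of linear size [KKT20]. Without weight bounds, the disjunction then gives an exact pricing model of size $O(n^2)$.

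Lower bounds on the size of linear programs go back to Yannakakis [Yan91]. Two results are closest to ours. Conforti, Di Summa, and Faenza [CDF17] show that polynomial-size formulations for the convex hull of two polytopes can require linearly many additional variables, as in Balas' construction. Pelleriti and Pokutta [PP26] prove that the spanning tree polytope of $K_n$ needs $\Omega(n^3/\log^7 n)$ inequalities, which is an exponent of $3/2$ in terms of the number of edges. Neither result determines the cost of treating many roots together.

We show that the disjunction cannot be substantially compressed. On certain graphs of maximum degree 3 with unit weights, every single relaxation that matches the rooted arc separator bound has $\Omega(n^3/\log^4 n)$ inequalities (Theorem 8). The relaxation may use arbitrary auxiliary variables and may depend on everything except the dual values.

These graphs have logarithmic treewidth, which is almost as small as possible in the following sense. For unit weights and without weight bounds, we give an exact model of size $2^{O(\tau\log\tau)}n\log^2n$ for treewidth $\tau$ (Theorem 11). In this setting, the worst-case size on graphs of maximum degree 3 is therefore $n^{1+o(1)}$ for treewidth $o(\log n/\log\log n)$ and $n^{3-o(1)}$ for treewidth $O(\log n)$. We also determine the worst case for stars, and prove a nearly quadratic bound for trees with weights and weight bounds. The latter applies to the flow formulations preferred in [BSS].

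Section 2 defines the relaxations. Section 3 proves the cubic lower bound, Section 4 treats small treewidth, and Section 5 lists what remains open.

## 2 The Pricing Problem and Joint Relaxations

**Definitions and Notation** We write $[N]=\{1,\dots,N\}$, $t_+=\max(t,0)$, and $y(S)=\sum_{v\in S}y_v$, and $\chi_T$ is the incidence vector of $T$. An instance consists of a graph $G=(V,E)$, weights and demands $w,d\in\mathbb R^V_{\ge0}$, and bounds $W_L\le W_U$. A *template* is a nonempty set $T\subseteq V$ with $G[T]$ connected and $W_L\le w(T)\le W_U$. An instance is *without weight bounds* if $W_L=0$ and $W_U=w(V)$. Let

$$p_r(y)=\sum_{v\in V}w_v|d_r-d_v|\,y_v,\qquad p(T)=\min_{r\in T}p_r(\chi_T).$$

Since a weighted median minimizes the weighted sum of deviations, the minimum may also be taken over all $r\in V$. For dual values $\pi$, the pricing problem is to compute $\zeta(\pi)=\min_T\,(p(T)-\pi(T))$. In the covering problem, $\pi\ge0$.

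**Rooted Relaxations** Let $R_r$ be the projected LP relaxation of the rooted arc separator formulation [BSS, (9)]. It consists of all $y\in[0,1]^V$ with $y_r=1$ for which the bidirected graph has arc values $x\ge0$ with

$$x(\delta^-(v))=y_v,\qquad x(\delta^-(S))\ge y_v\qquad\forall\, v\in S\subseteq V\setminus\{r\}.$$

The *rooted bound* is

$$\beta(\pi)=\min_{r\in V}\ \min\{p_r(y)-\pi^\top y:\ y\in R_r,\ W_L\le w^\top y\le W_U\}.$$

We also use the generalized subtour relaxation $\mathcal G$, cf. [Goe94]. It consists of all $y\in[0,1]^V$ for which there is an $x\in\mathbb R^E_{\ge0}$ with

$$x(E)=y(V)-1,\qquad x(E(S))\le y(S)-y_v\quad\forall\,v\in S\subseteq V.\tag{1}$$

Note that (1) implies $x_{uv}\le\min(y_u,y_v)$.

We have $R_r\subseteq\mathcal G$ for every $r$. Indeed, set the arcs entering $r$ to zero and add the values of opposite arcs. The in-degree equations give $x(E)=y(V)-1$. They also give $x(E(S))\le y(S)-1$ if $r\in S$, and $x(E(S))=y(S)-x(\delta^-(S))$ otherwise.

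**Definition 1.** *A* joint relaxation *of an instance is a system of linear equations and inequalities in variables $(y,z,\xi)$ that has a solution $(\chi_T,p(T),\xi_T)$ for every template $T$. Its* size *is its number of inequalities. It* matches the rooted bound *if all its solutions satisfy $z-\pi^\top y\ge\beta(\pi)$ for all $\pi\ge0$. It is* exact *if the same holds with $\zeta$ in place of $\beta$.*

Balas' disjunction matches the rooted bound with size $O(n^2m)$. Additional cuts and the elimination of roots can only raise $\beta$, so they do not affect our lower bounds.

**Two Standard Tools** The nonnegative rank $\operatorname{rk}_+$ of a matrix is the least number of nonnegative rank one matrices that sum to it. Part (a) below is the easy direction of Yannakakis' theorem [Yan91].

**Lemma 2.** *(a) Suppose that a joint relaxation of size $s$ matches the rooted bound. If $\pi_i\ge0$ and $\lambda_i\le\beta(\pi_i)$ for all $i$, then the matrix $(p(T)-\pi_i(T)-\lambda_i)_{i,T}$ has nonnegative rank at most $s+1$.*

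*(b) Let $\varphi,\ell$ be affine functions on a polytope $K$. If $\varphi\ge0$ on $K$, and $\ell\ge0$ wherever $\varphi$ vanishes on $K$, then $\ell+\mu\varphi\ge0$ on $K$ for all large $\mu$.*

*Proof.* (a) By Farkas' lemma, on the solutions of the system, $z-\pi_i^\top y-\lambda_i$ is a nonnegative combination of the $s$ slacks and the constant 1. Evaluate this identity at the points $(\chi_T,p(T),\xi_T)$. (b) It suffices to check the finitely many vertices of $K$. □

## 3 A Cubic Lower Bound

We first describe a matrix of large nonnegative rank and then realize it by an HCTCP instance. Throughout, let $k\ge2$, $N=2^k$, and $B=\lceil N/k\rceil$.

### 3.1 Bounding the Nonnegative Rank

The following lemma multiplies a fooling set bound, see [Fio+13], with a rank bound.

**Lemma 3.** *Let $F$ be a $q\times q$ matrix with $F_{\kappa\kappa}=1$ and $F_{\kappa\kappa'}F_{\kappa'\kappa}=0$ for $\kappa\ne\kappa'$. Let $M$ be an $N\times N$ matrix with negative diagonal. If a nonnegative matrix $S$ satisfies*

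$$S_{(a,\kappa),(a',\kappa')}=F_{\kappa\kappa'}M_{aa'}\qquad\text{whenever }a\ne a',$$

*then $\operatorname{rk}_+S\ge q\,(N-\operatorname{rk}M)/3$.*

*Proof.* Write $S$ as a sum of nonnegative rank one terms. Call a term *active* for $\kappa$ if it is positive at some position $((a,\kappa),(a',\kappa))$ with $a\neq a'$. We call $(a,a')$ a witness.

Restrict the sum of the terms active for $\kappa$ to the block $(\kappa,\kappa)$. The result agrees with $M$ off the diagonal and is nonnegative on the diagonal. It therefore differs from $M$ by an invertible diagonal matrix. Hence, at least $N-\operatorname{rk}M$ terms are active for $\kappa$.

Now let one term be active for $t$ indices, and fix a witness $(a_\kappa,a'_\kappa)$ for each of them. For any two of these indices, the term is also positive at $((a_\kappa,\kappa),(a'_{\kappa'},\kappa'))$. Thus $F_{\kappa\kappa'}=0$ forces $a_\kappa=a'_{\kappa'}$. Consequently, every pair $\kappa\ne\kappa'$ satisfies $a_\kappa=a'_{\kappa'}$ or $a_{\kappa'}=a'_\kappa$.

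As the two entries of a witness differ, it follows that the values $a'_\kappa$ are distinct. Each $a_\kappa$ then equals at most one of them. This gives $\binom t2\le t$, that is, $t\le3$. □

For $b,b'\in[B]$, $0\le i<N$, and $j\in[N]$, let

$$F(b,i;b',j)=\begin{cases}(j-i)_+&\text{if }b=b',\\ (i-j)_+&\text{if }b\ne b'.\end{cases}\tag{2}$$

Pair row $(b,i)$ with column $(b,i+1)$. The paired entries equal 1. Moreover, $F(b,i;b',i'+1)=0$ if $b=b'$ and $i'<i$, and also if $b\ne b'$ and $i\le i'$. So $F$ satisfies the hypothesis of Lemma 3 with $q=BN$. Its rank is only $O(B+N)$. Fooling sets of size quadratic in the rank were constructed earlier in [Fri+15].

For $a,a'\in\{0,1\}^k$ with Hamming distance $\operatorname{dist}(a,a')$, define

$$S_{(a,b,i),(a',b',j)}=F(b,i;b',j)\,(\operatorname{dist}(a,a')-1)+N\cdot\mathbf 1[a=a'].\tag{3}$$

**Corollary 4.** *The matrix (3) has nonnegative rank at least $BN(N-k-1)/3$.*

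*Proof.* It is nonnegative since $0\le F\le N$. The matrix $M=(\operatorname{dist}(a,a')-1)$ has diagonal $-1$. Its rows are affine functions of $a'$, so its rank is at most $k+1$. □

### 3.2 The Instances

**Construction** We begin with an acyclic digraph $H$ with a single source $o$. Let $C=[k]\times\{0,1\}$, and let $C_a=\{(h,a_h):h\in[k]\}$ for $a\in\{0,1\}^k$.

- The source has arcs to *selectors* $s_1,\dots,s_N$, to *bit nodes* $g_0,\dots,g_{k-1}$, and to *suppliers* $b\in[B]$.
- Each $c\in C$ is a *hub*. For every supplier $b$ and hub $c$ there is a *port* $(b,c)$ with arcs $b\to(b,c)\to c$.
- For each $a\in\{0,1\}^k$ there is a *terminal* $t_a$ with an arc from every hub in $C_a$.

To *impose* a node set $Z$, we add a new *check node* with an arc from each member of $Z$. This will enforce $y(Z)=1$. We impose the set of selectors and the set of suppliers. For each $h$, we also impose the set consisting of $g_h$ and all $s_j$ for which bit $h$ of $j-1$ is zero.

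A *product gadget* for a pair of nodes $(g,u)$ consists of four new children $q_{00},q_{01},q_{10},q_{11}$ of $o$ and the three imposed sets

$$\{q_{00},q_{01},q_{10},q_{11}\},\qquad\{g,q_{00},q_{01}\},\qquad\{u,q_{00},q_{10}\}.$$

We write $\langle g,u\rangle$ for the variable $y_{q_{11}}$. If $y\ge0$ satisfies the three equations and $y_g\in\{0,1\}$, then $\langle g,u\rangle=y_gy_u$. We add a gadget for each pair of a selector and a hub, and for each pair of a bit node and a supplier or port. In total, $H$ has $\Theta(Nk+Bk^2)=\Theta(Nk)$ arcs.

**Reducing the Degrees** Call the source, the hubs, the bit nodes, and the $k+2$ check nodes outside the gadgets *global*. We order the arcs of $H$, starting with those between global nodes. The others are listed terminal by terminal, selector by selector, and supplier by supplier, with the ports of a supplier treated one after another. Each gadget is listed contiguously, together with its selector, supplier, or port. At every position of this list, only $O(k)$ nodes have arcs on both sides.

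Replace each node $v$ by a directed path $P_v$. It consists of one node for each incoming arc, then $v$ itself, and then one node for each outgoing arc, with both groups in list order. Reattach every arc to its two new nodes. Let $n_0$ be the number of nodes plus arcs at this point. Finally, attach to $o$ a directed path with $2n_0$ arcs, the *spur*.

Call the resulting digraph $(X,A)$. The graph $G$ is its undirected subdivision: $V=X\cup A$, and each arc is adjacent to its two ends. We have $n=5n_0=\Theta(Nk)$. All weights are 1.

**Lemma 5.** *The graph $G$ has maximum degree 3 and pathwidth $O(\log n)$.*

*Proof.* The degree bound is immediate. Assign to each arc of $H$ its own vertex in $G$ and its two attachment nodes. Assign every remaining vertex of a subdivided path $P_v$ to the same arc as a nearest attachment node on $P_v$. Each arc receives $O(1)$ vertices. Order the vertices by their arcs and append the spur.

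Along $P_v$, the assigned positions decrease at most once. So at most three edges of $P_v$ cross a given position of the list, and none does unless $v$ has arcs on both sides. Every initial segment of the vertex order is therefore left by $O(k)$ edges. This bounds the cutwidth, and hence the pathwidth. □

**Templates** For $a\in\{0,1\}^k$, $b\in[B]$, and $j\in[N]$, choose the following nodes of $H$:

- the source, the selector $s_j$, and the bit nodes for the ones of $j-1$;
- the supplier $b$, and the ports $(b,c)$ and hubs $c$ for all $c\notin C_a$;
- all terminals except $t_a$, and all check nodes;
- in the gadget for $(g,u)$, the node whose two indices record whether $g$ and $u$ are chosen.

Each imposed set contains exactly one chosen node. Each chosen terminal $t_{a'}$ has a chosen parent, since $C_{a'}\setminus C_a\neq\varnothing$. Every other chosen node except $o$ has exactly one chosen parent. Selecting one parent for each terminal gives an arborescence rooted at $o$.

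Extend it to an arborescence in $(X,A)$ by using, for each chosen $v$, the shortest subpath of $P_v$ that contains $v$ and the required attachment nodes. In $G$, this is a connected set of odd size at most $n_0$. We add an initial part of the spur to reach size exactly $W=4n_0+1$, and call the result $T(a,b,j)$. It is still a subdivided arborescence, and it contains the set $Y$ of the first $3n_0$ vertices of the spur.

### 3.3 A Face of the Connectivity Relaxation

The relaxation $\mathcal G$ does not know the orientation of $H$, but we can recover it on a face. Let

$$\varphi_0(y)=1+y(A)-y(X),\qquad \varepsilon_{ab}(y)=\sum_{c\in C_a}y_{(b,c)}-y_b .$$

**Lemma 6.** *We have $\varphi_0\ge0$ on $\mathcal G$. Moreover, $\mathcal G$ has a face $\Phi$ that contains the incidence vectors of all sets $T(a,b,j)$ and on which the following hold.*

1. *$\varphi_0(y)=0$.*
2. *$y(Z)=1$ for every imposed set $Z$, and $y_c=\sum_b y_{(b,c)}$ for every hub $c$.*
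3. *$\sum_b f_b\,\varepsilon_{ab}(y)+N(1-y_{t_a})\ge0$ for every $a$ and all integers $0\le f_b\le N$.*

*Proof.* We repeatedly turn valid inequalities into equations, using that a face of a face is a face.

Each edge of $G$ is incident to exactly one $e\in A$ and has value at most $y_e$. Hence $y(X)+y(A)-1=x(E)\le2y(A)$, which means $\varphi_0\ge0$. We require equality. Then both edges at $e$ have value $y_e$. It follows that $y_e\le y_u$ for both ends $u$ of $e$. Let $A(S)$ denote the arcs with both ends in $S$. Applying (1) to $S\cup A(S)$ yields

$$y(A(S))\le y(S)-y_v\qquad\forall\,v\in S\subseteq X.\tag{4}$$

Next we require $y_o=1$, and equality in (4) for $v=o$ and all initial segments $S$ of a topological order. Subtracting consecutive equations gives $y(\delta^-(v))=y_v$ for all $v\in X\setminus\{o\}$. Thus (4) becomes

$$y(\delta^-(S))\ge y_v\qquad\forall\,v\in S\subseteq X\setminus\{o\}.\tag{5}$$

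By taking unions of paths $P_v$, we see that (5) also holds for node sets of $H$. Furthermore, the values do not increase along $P_u$ after $u$, since these nodes have a single incoming arc. Hence $y_e\le y_u$ for every arc $e=(u,v)$ of $H$.

Finally, we require in $H$ that $y(\delta^-(v))=y_v$ for all $v\ne o$, that $y_e=y_u$ for every arc $e=(u,v)$ into a hub or check node, and that all check nodes have value 1. This defines $\Phi$. Each $T(a,b,j)$ satisfies all required equations, and statements 1 and 2 follow directly.

For statement 3, let $I\subseteq[B]$. Apply (5) in $H$ to $v=t_a$ and the set consisting of $t_a$, the hubs in $C_a$, the suppliers $b\notin I$, and their ports $(b,c)$ with $c\in C_a$. This gives

$$\sum_{b\notin I}y_b+\sum_{b\in I}\sum_{c\in C_a}y_{(b,c)}\ge y_{t_a}.$$

Since $\sum_by_b=1$, we obtain $\sum_{b\in I}\varepsilon_{ab}(y)+1-y_{t_a}\ge0$. Now sum over the sets $I=\{b:f_b\ge l\}$ for $l\in[N]$. □

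**Lemma 7.** *For each row $(a,b,i)$ of (3), there is an affine function $\ell$ that is nonnegative at every $y\in\Phi$ with integral selector values, and whose value at $T(a',b',j)$ is $S_{(a,b,i),(a',b',j)}$.*

*Proof.* Define

$$\begin{aligned}\ell(y)={}&\sum_{j\in[N]}(i-j)_+\Big(\sum_{c\in C_a}\langle s_j,c\rangle-y_{s_j}\Big)+(1-i)\,\varepsilon_{ab}(y)\\&+\sum_{h=0}^{k-1}2^h\Big(\sum_{c\in C_a}\langle g_h,(b,c)\rangle-\langle g_h,b\rangle\Big)+N(1-y_{t_a}).\end{aligned}$$

Let $y\in\Phi$ with $y_{s_j}=1$. Then the bit nodes carry the bits of $j-1$, and all gadgets compute their products. Since $y(C_a)-1=\sum_{b'}\varepsilon_{ab'}(y)$, we get

$$\begin{aligned}\ell(y)&=(i-j)_+\sum_{b'}\varepsilon_{ab'}(y)+(j-i)\,\varepsilon_{ab}(y)+N(1-y_{t_a})\\&=\sum_{b'}F(b,i;b',j)\,\varepsilon_{ab'}(y)+N(1-y_{t_a}).\end{aligned}$$

This is nonnegative by Lemma 6. At $T(a',b',j)$, we have $\varepsilon_{ab'}=|C_a\setminus C_{a'}|-1=\operatorname{dist}(a,a')-1$. The terms of the other suppliers vanish, and $1-y_{t_a}=\mathbf 1[a=a']$. □

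### 3.4 Choosing Demands and Dual Values

It remains to make the selector values integral. The median penalty will do this: the demands below and above the selectors balance out, so that the cheapest center is the demand of a single selector.

**Theorem 8.** *For infinitely many $n$, there is a graph with $n$ vertices, maximum degree 3, and pathwidth $O(\log n)$, together with unit weights, integer demands, and a number $W$, such that the following holds for all bounds $W_L\le W\le W_U$. Every joint relaxation that matches the rooted bound has size $\Omega(n^3/\log^4n)$, and size $O(n^3)$ suffices.*

*Proof.* The upper bound is Balas' disjunction. For the lower bound, we first allow some negative dual values and then remove them.

*Preliminary demands.* Let $d'_{s_j}=j$, let $d'=0$ on the rest of $X$, and let $d'=N+1$ on $A$. For $t\in\{0,\dots,N+1\}$, put $p'_t(y)=\sum_v|d'_v-t|\,y_v$. On $\Phi$, the selectors sum to 1, so the other nodes of $X$ sum to $y(A)$. Therefore,

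$$p'_t(y)=(N+1)\,y(A)+\sum_j|j-t|\,y_{s_j}\qquad\forall\,y\in\Phi.\tag{6}$$

Let $K$ be the convex hull of all points $(y,p'_t(y))$ with $y\in\mathcal G$ and $t$ as above. Let $\varphi\ge0$ be an inequality that defines the face $\Phi$ of $\mathcal G$, and let $\psi=z-(N+1)y(A)$. By (6), $\psi\ge0$ on $K\cap\{\varphi=0\}$, and its zeros there are convex combinations of points with $y\in\Phi$ and integral selector values.

Fix a row of (3) and its function $\ell$. Two applications of Lemma 2(b) give $\mu_1,\mu_2>0$ such that, for every $\mu_3\ge0$,

$$\ell+\mu_1\psi+\mu_2\varphi+\mu_3\varphi_0\ge0\quad\text{on }K.$$

Choose $\mu_3$ so large that all $y_v$ with $v\in X$ have nonpositive coefficients. Division by $\mu_1$ yields an inequality

$$z-\pi'^\top y-\lambda'\ge0\quad\text{on }K\tag{7}$$

with $\pi'\ge0$ on $X$. Let $T=T(a',b',j)$. By (6), its penalty under $d'$ is $p'(T)=(N+1)|T\cap A|$. Thus $\psi$, $\varphi$, and $\varphi_0$ vanish at $(\chi_T,p'(T))$, and the slack of (7) there is $\ell(\chi_T)/\mu_1$.

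*Final demands.* Let $A_0=A\setminus Y$, so that $|A_0|\le2n_0\le|Y|$. Choose an integer $\Delta\ge0$ with $\Delta\ge-\pi'_v$ for all rows and all vertices. Set

$$d=d'+\Delta\chi_{A_0},\qquad\pi=\pi'+\Delta\chi_{A_0\cup Y},\qquad\lambda=\lambda'-\Delta|Y|.$$

Then $\pi\ge0$. For $y\in\mathcal G$, we have $p_r(y)=p'_{d'_r}(y)+\Delta y(A_0)$ if $r\notin A_0$, and $p_r(y)=p'_{d'_r}(y)+\Delta y(V\setminus A_0)$ if $r\in A_0$. Since $y(V\setminus A_0)\ge y(Y)$ and $|Y|\ge y(A_0)$, both cases give

$$p_r(y)-\pi^\top y-\lambda\ \ge\ p'_{d'_r}(y)-\pi'^\top y-\lambda'\ \ge\ 0.\tag{8}$$

As $R_r\subseteq\mathcal G$, this proves $\lambda\le\beta(\pi)$.

Each $T=T(a',b',j)$ has size $W$ and is therefore a template. It contains $Y$, so the first inequality in (8) is tight for $y=\chi_T$ and $r=s_j$. This root also minimizes the middle expression. Hence $p(T)-\pi(T)-\lambda=\ell(\chi_T)/\mu_1$.

We have obtained the matrix (3) up to positive row scaling. By Lemma 2(a) and Corollary 4, the size $s$ of the joint relaxation satisfies

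$$s+1\ge BN(N-k-1)/3=\Omega(N^3/k)=\Omega(n^3/\log^4n).\qquad\square$$

Two consequences of the proof are worth noting. First, every row of (3) contains a zero, so $\beta(\pi)=\zeta(\pi)$ for the dual values used. The lower bound thus holds even if the joint relaxation only has to be exact where the rooted relaxations are. Second, we used only the constraints of $\mathcal G$ and never the equation $y_r=1$. The enumeration of centers in the penalty is enough to cause the cubic size.

## 4 Graphs of Small Treewidth

### 4.1 Unit Weights without Weight Bounds

For unit weights, the center can be eliminated by giving signs to the vertices *outside* the template. The following identity is a special case of the duality for differences of convex functions [Tol78]. Define the concave function

$$\gamma(l)=\min_{r\in V}\Big(\sum_{v\in V}|d_r-d_v|-l\,d_r\Big).$$

**Lemma 9.** *For unit weights and nonempty $T\subseteq V$,*

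$$p(T)=\min_{\sigma\in\{\pm1\}^{V\setminus T}}\Big(\gamma\big(\sigma(V\setminus T)\big)+\sum_{v\notin T}\sigma_vd_v\Big).$$

*Proof.* We have $p_r(\chi_T)=\sum_{v\in V}|d_r-d_v|-\max_\sigma\sum_{v\notin T}\sigma_v(d_r-d_v)$. Minimize over $r\in V$ and exchange the two minimizations. □

Because $\gamma$ is concave, a dynamic program over the sum of the signs needs only concave majorants of its tables. Such tables are combined by sorting their increments. We model the sorting with Goemans' relaxation of a sorting network [Goe15]. Let $\operatorname{top}_q(u)$ be the sum of the $q$ largest entries of $u$.

**Lemma 10.** *For $u\in\mathbb R^L$ and $\theta\in\mathbb R^{L+1}$, the conditions $\theta_q\ge\operatorname{top}_q(u)$ for $q=0,\dots,L$ can be expressed with auxiliary variables and $O(1+L\log(L+1))$ linear inequalities.*

*Proof.* Take a sorting network with $O(L\log L)$ comparators [AKS83] and input $u$. For a comparator with inputs $u_1,u_2$ and outputs $v_1,v_2$, require $v_1+v_2=u_1+u_2$ and $v_1\ge u_1,u_2$. Require the final output $\bar u$ to be nonincreasing, and $\theta_q\ge\bar u_1+\dots+\bar u_q$.

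If the conditions hold, actual sorting gives a solution. Conversely, the input of each comparator is a convex combination of the two orderings of its output. So $u$ is a convex combination of permutations of $\bar u$, and $\operatorname{top}_q(u)\le\operatorname{top}_q(\bar u)\le\theta_q$. □

**Theorem 11.** *Every instance with unit weights, without weight bounds, and with treewidth at most $\tau$, where $\tau\ge2$, has an exact joint relaxation of size $2^{O(\tau\log\tau)}\,n\log^2n$.*

*Proof.* We describe the polyhedron $\mathcal D=\{(\pi,\lambda):\lambda\le\zeta(\pi)\}$, where $\pi\in\mathbb R^V$, and then dualize.

*Decomposition.* By [BH98], $G$ has a rooted binary tree decomposition of width at most $3\tau+2$ and depth $O(\log n)$. For a node $\nu$, let $\partial_\nu$ be the intersection of its bag with the parent's bag, which is empty at the root. Let $V_\nu$ consist of the vertices outside $\partial_\nu$ that occur at or below $\nu$. Then $V_\nu$ is the disjoint union of $\operatorname{bag}(\nu)\setminus\partial_\nu$ and the sets $V_{\nu'}$ of the children. We discard nodes with $V_\nu=\varnothing$. Note that $\sum_\nu|V_\nu|=O(n\log n)$.

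A *labeling* at $\nu$ is a set $Z\subseteq V_\nu\cup\partial_\nu$ together with signs $\sigma$ on $V_\nu\setminus Z$. Its *balance* is $\sum_v\sigma_v$, and its *value* is $\pi(Z\cap V_\nu)-\sum_v\sigma_vd_v$. Its *state* records

- the set $Z\cap\partial_\nu$ and its partition by the components of $G[Z]$;
- whether zero, one, or more components of $G[Z]$ avoid $\partial_\nu$.

A labeling consists of a local part on the bag and labelings at the children that agree with it on the shared vertices. Any such consistent parts can be combined. Balances and values add, and the resulting state is determined by the local part and the states of the children. We call a consistent choice of a local part and child states a *transition*. Each node has $2^{O(\tau\log\tau)}$ transitions.

At the root, the labelings of templates form a single state. By Lemma 9, $(\pi,\lambda)\in\mathcal D$ if and only if all labelings in this state satisfy

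$$\text{value}+\lambda\le\gamma(\text{balance}).\tag{9}$$

*The system.* For every state that occurs at a node, introduce a table of variables $f(l)$. Here $l$ ranges over the integers between the least and the greatest balance of that state. This range does not depend on $\pi$.

Consider a transition into a state with table $f$. Let its local part have balance $l_0$ and value $c_0$, an affine function of $\pi$. Let the child tables $f_1,f_2$ start at $l_1,l_2$, and let $u$ list all their increments $f_i(l+1)-f_i(l)$. Missing children are omitted. For all $q$ from 0 to the length of $u$, we require

$$f(l_0+l_1+l_2+q)\ge c_0+f_1(l_1)+f_2(l_2)+\operatorname{top}_q(u).\tag{10}$$

For the template state at the root, we require $f(l)+\lambda\le\gamma(l)$ for all $l$ in its range. By Lemma 10, a transition at $\nu$ needs $O(|V_\nu|\log n)$ inequalities. The total size is as claimed.

*Correctness.* Any sum of $q$ entries of $u$ is at most $\operatorname{top}_q(u)$. By induction, every solution of (10) therefore satisfies $f(\text{balance})\ge\text{value}$ for every labeling. Thus (9) holds.

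Conversely, assume (9). For each state, let $f(l)$ be the largest expected value of a random labeling in this state whose expected balance is $l$. This is the least concave majorant of the points (balance, value). The increments of each table are nonincreasing, so the right-hand side of (10) equals $c_0+f_1(l_1')+f_2(l_2')$ for some $l_1'+l_2'=l_1+l_2+q$. Combining the corresponding random labelings of the children proves (10). At the root, $\gamma-\lambda$ is a concave majorant by (9), and hence is at least $f$. So the system projects onto $\mathcal D$.

*Dualization.* Following Martin [Mar91], consider all $(y,z)$ with

$$\max\{\pi^\top y+\lambda:(\pi,\lambda)\in\mathcal D\}\le z.$$

By LP duality, this condition is equivalent to the existence of a dual solution of value at most $z$. That is a linear system with one sign constraint for each inequality above and one further inequality. It admits every $(\chi_T,p(T))$ by the definition of $\mathcal D$. It is exact because $(\pi,\zeta(\pi))\in\mathcal D$. □

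For fixed treewidth, this bound is optimal up to one logarithmic factor. We show this by counting faces, as Goemans [Goe15] does for the permutahedron.

**Proposition 12.** *For stars with unit weights and without weight bounds, the worst-case minimum size of an exact joint relaxation is $\Theta(n\log n)$.*

*Proof.* For the upper bound, give each leaf $v$ a table with $f_v(-1)=d_v$, $f_v(0)\ge\pi_v$, and $f_v(1)=-d_v$. The templates that contain the center of the star are handled by combining all these tables at once as in (10), which takes a single sorting network. The other templates are single leaves and give the inequalities $\lambda\le-\pi_v$. The rest of the preceding proof is unchanged.

For the lower bound, let $n=4q$. Take $q$ vertices of demand 0, including the center of the star, one vertex of each demand $1,\dots,q$, and $2q$ *high* vertices of demand $q+1$. For a two-to-one map $\alpha$ from the high vertices onto $[q]$, set $\pi_v=q+1-\alpha(v)$ on the high vertices and $\pi_v=q+2$ elsewhere.

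For a root of demand $t$, a best template contains all vertices that are not high. It contains the high vertices with $\alpha(v)<t$, and none with $\alpha(v)>t$. Up to a constant, its reduced cost is

$$qt+\sum_{i=1}^q\big(|t-i|-2(t-i)_+\big)=\sum_{i=1}^qi,$$

which does not depend on $t$. Hence, for each $i\in[q]$, there is a unique optimal template with $2i$ high vertices, namely those with $\alpha(v)\le i$. So the optimal templates determine $\alpha$.

An exact joint relaxation thus has a different optimal face for each of the $(2q)!/2^q$ maps. A system with $s$ inequalities has at most $2^s$ nonempty faces, so $s=\Omega(n\log n)$. □

### 4.2 Trees with Weights and Weight Bounds

The savings of Theorem 11 can disappear when weights and weight bounds are both present. Here we need only the Articulation Point Neighborhood Cuts [BSS, (14)]. These are the inequalities $y_v\le y_u$, where $u$ is a neighbor of $v$ that separates it from the root.

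**Proposition 13.** *Define the rooted bound by any relaxations $R_r\subseteq[0,1]^V$ that satisfy $y_r=1$ and these cuts. For infinitely many $n$, there is a weighted tree with $n$ vertices and $W_L=W_U$ on which matching this bound requires size $\Omega(n^2/\log n)$.*

*Proof.* Let $k,N,B$ be as in Section 3. Take a path $v_1,\dots,v_N$ of unit weight vertices. Attach vertices $r_1,\dots,r_B$ to $v_1$, and attach to each $r_b$ leaves $u_{bh}$ of weight $2^h$ for $0\le h<k$. Then $n=\Theta(N)$.

The vertices $r_b$ have demand 1 and weight $3\Lambda$, where $\Lambda$ is the total weight of all other vertices. These have demand 0. Set $W_L=W_U=3\Lambda+N$. Let $T(b,j)$ consist of $r_b$, the vertices $v_1,\dots,v_j$, and the leaves of $r_b$ of total weight $N-j$. It is a template with penalty $N$.

We may assume that $R_r$ has only the stated constraints. Let $K$ be the convex hull of all points $(y,p_r(y))$ with $y\in R_r$ and $w^\top y=W_U$. Put $\eta=3\Lambda(\sum_by_{r_b}-1)$ and $\varphi=z-N+2\eta$. The vertices of demand 0 contribute weight $N-\eta\le\Lambda$.

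For a root of demand 0, we have $z=3\Lambda+\eta$, so $\varphi\ge2N>0$. For a root $r_{b'}$, we have $z=N-\eta$, so $\varphi=\eta\ge0$. If $\varphi=0$, all other $r_b$ vanish, and by the cuts so do their leaves. At such a point, the function

$$\ell_{bi}(y)=\sum_{l=1}^i(1-y_{v_l})+(N-i)\,y_{r_b}-\sum_h2^hy_{u_{bh}}$$

equals $\sum_{l>i}y_{v_l}$ if $b=b'$, and $\sum_{l\le i}(1-y_{v_l})$ otherwise. It is thus nonnegative, and its value at $T(b',j)$ is $F(b,i;b',j)$.

By Lemma 2(b), $\ell_{bi}+\mu\varphi\ge0$ on $K$ for some $\mu>0$. Adding a large multiple of $W_U-w^\top y$ makes the dual values nonnegative. Lemma 2(a) now gives $s+1\ge\operatorname{rk}_+F$. No term of a nonnegative factorization of $F$ is positive at two of its $BN$ paired entries. Hence $s+1\ge BN=\Omega(n^2/\log n)$. □

The single-commodity and coarse-to-fine flow formulations of [BSS], with these cuts added, have size $O(n)$ per root on trees. Their disjunction has size $O(n^2)$ and is therefore optimal up to a logarithmic factor on these instances.

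## 5 Conclusions

We compared a single relaxation of the HCTCP pricing problem with the family of rooted relaxations. For arc separators, matching the rooted bound can require nearly the total size of all rooted flow models, even with unit weights, maximum degree 3, and logarithmic pathwidth. For unit weights, bounded treewidth, and no weight bounds, all roots fit into one exact model of nearly linear size.

These results concern the number of inequalities in a model that is fixed before the dual values are known. They do not bound the running time of branch-and-cut, and the sorting networks in Section 4 have large constants. We have not determined whether the cubic bound extends to node separators. For bounded treewidth, it also remains open whether nearly linear size can match the rooted bound when only one of general weights and weight bounds is present.
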